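\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rb}{\underline{b}}
\newcommand{\Lmin}{\underline{L}}
\newcommand{\Lmax}{\overline{L}}

\begin{document}

\title{Equilibrium Existence in First-Price Spectrum Auctions with Two-Dimensional Types under Uncertain Spectrum Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-price auctions in which cognitive radios (CRs) privately sense a channel that is worthless when its primary user is active, and then submit one bid each. Every bidder holds both a private-value and a common-value signal, which places the auction outside the standard existence theorems. We assume conditionally i.i.d.\ sensors, uniform tie-breaking, and i.i.d.\ valuations that are independent of the channel and the sensors. Their distribution $F$ has finite mean and a continuous positive density on an interval. We prove that an equilibrium exists for every number of CRs, every prior and every binary sensor \emph{if and only if $F(e^x)$ is log-concave}. Under this condition there is a symmetric, pure and monotone equilibrium, for any reserve price and also when several sub-bands are sold to unit-demand CRs. If the log-valuation has a log-concave density, the same holds for soft sensors with positive, finite likelihood ratios. If $F(e^x)$ is not log-concave, then for some binary sensor every sufficiently large single-band auction without a reserve has no equilibrium, even in asymmetric mixed strategies, and no $\varepsilon$-equilibrium for a small size-dependent $\varepsilon$. For throughput valuations under Rayleigh fading, the dividing line is a mean signal-to-noise ratio of 0~dB.
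\end{abstract}

\begin{IEEEkeywords}
Cognitive radio networks, spectrum sensing, first-price auctions, multidimensional types, equilibrium existence.
\end{IEEEkeywords}

\section{Introduction}

A cognitive radio (CR) that buys access to a licensed channel gains nothing if the primary user (PU) turns out to be transmitting. The CR therefore comes to the market with two pieces of private information. One is its valuation for an idle channel. The other is its sensing result, which matters to all of its competitors as well.

Nadendla, Brahma and Varshney \cite{NBV} formulated this market and proposed a mechanism in which a moderator collects the two pieces separately. They compared it with traditional auctions in which the CRs do not sense at all. An intermediate case is left open by this comparison. Suppose that the moderator runs an ordinary sealed-bid auction, and that each CR senses the channel and adjusts its bid accordingly. Can a single bid carry both dimensions?

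Before the revenue or throughput of such an auction can be discussed, it needs an equilibrium. Existence is a long-standing difficulty when bidders are privately informed about both a private and a common component of value \cite{PS,Jackson}. A low bid may come from a low valuation or from a detected PU. Whether it is good news to outbid a rival thus depends on the strategies themselves, and cannot be read off the primitives. In this paper, we determine exactly which valuation distributions guarantee an equilibrium of the first-price auction in the model of \cite{NBV} with identical binary sensors and i.i.d.\ valuations.

\subsection{Recent Work}

A first-price format for spectrum trading under uncertain availability was proposed in \cite{Tehrani}. General existence theorems for first-price auctions cover one-dimensional affiliated signals \cite{MW,Athey,RZ} and private values \cite{JS}. Beyond these cases, Jackson, Simon, Swinkels and Zame \cite{JSSZ} obtain existence by letting ties be broken according to additional messages. They also give an example, with values that decrease in a rival's signal, in which ordinary tie-breaking fails. Govindan and Wilson prove existence for all-pay auctions with interdependent values \cite{GW1}, and a draft of theirs develops a fixed-point approach to the first-price format \cite{GW2}. Theorem~\ref{thm:no} below shows that no existence statement for that format can include the present model without further restrictions.

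For bidders with both private and common signals, Pesendorfer and Swinkels \cite{PS} study the symmetric equilibria of large uniform-price auctions without establishing that they exist. Goeree and Offerman \cite{GO} construct equilibria when the signals are independent, additive and log-concave, so that each type reduces to an exogenous scalar. Heumann \cite{Heumann} solves a Gaussian ascending auction. Jackson \cite{Jackson} gives a discrete example of non-existence in second-price and English auctions. The work closest to our negative result is by Lauermann and Speit \cite{LS}. They show that non-monotone inference from winning forces ties and destroys symmetric equilibrium in large common-value auctions with an unknown number of bidders. The same effect appears here with a known number of bidders, and is caused by the second dimension of the type.

We are not aware of an earlier necessary and sufficient condition for existence in an auction with private and common signals.

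\subsection{Contributions}

Let $F$ and $f$ be the distribution and density of the valuations. Under the assumptions of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item If $F(e^x)$ is log-concave and the sensors are binary, there is a symmetric, pure and monotone equilibrium. This holds for every prior, every reserve price, every number $N$ of CRs and every number $M<N$ of sub-bands. If $f(e^x)$ is log-concave, it also holds for soft sensors (Theorem~\ref{thm:yes}).
\item For sensors with bounded likelihood ratios, we give a criterion under which large single-band auctions with a zero or very small reserve have no equilibrium. It rules out asymmetric and mixed equilibria, and also $\varepsilon$-equilibria for a small $\varepsilon$ that depends on $N$ (Theorem~\ref{thm:no}).
\item Together, these results show that log-concavity of $F(e^x)$ is necessary and sufficient for existence across all binary sensors and network sizes (Theorem~\ref{thm:iff}).
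\item For the throughput valuations of \cite{NBV} under Rayleigh fading, an equilibrium always exists if the mean signal-to-noise ratio (SNR) is at most 0~dB. Above 0~dB, the non-existence conclusion holds for every bounded informative sensor (Corollary~\ref{cor:ray}).
\end{itemize}

\section{System Model}\label{sec:model}

There are $N\ge 2$ CRs and one moderator. Table~\ref{tab} lists the main symbols.

\begin{table}[!t]
\centering
\caption{Glossary of Notation}\label{tab}
\begin{tabular}{cl}
\hline\hline
Notation & Description\\
\hline
$t_i$ & Valuation of CR $i$, with distribution $F$ and density $f$ on $(a,z)$\\
$L_i$ & Likelihood ratio (busy over idle) of the observation of CR $i$\\
$\rho$ & Prior odds $\pi_1/\pi_0$ that the channel is busy\\
$M$, $\rb$ & Number of sub-bands and reserve price\\
$W_{i,\theta}(b)$ & Probability under $H_\theta$ that CR $i$ wins with bid $b$\\
$R_i(b)$ & Likelihood ratio $W_{i,1}(b)/W_{i,0}(b)$ of winning\\
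$p_i(b,\ell)$ & Effective price $b(1+\rho\ell R_i(b))$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Sensing Model}

The channel is idle under $H_0$ and busy under $H_1$. The priors are $\pi_0,\pi_1>0$, and $\rho=\pi_1/\pi_0$. We write $\Prob_\theta$ and $\E_\theta$ for probability and expectation under $H_\theta$. Given the hypothesis, the observations of the CRs are i.i.d., and their two possible laws are mutually absolutely continuous. The observation of CR $i$ is summarized by its likelihood ratio $L_i\in(0,\infty)$. Thus $\E_1[\phi(L)]=\E_0[L\phi(L)]$ for every $\phi\ge0$, and $\E_0L=1$.

A sensor is \emph{binary} if it makes a hard decision with false-alarm and detection probabilities $0<P_f<P_d<1$. It is \emph{bounded} if $L$ lies in a compact interval $[\Lmin,\Lmax]\subset(0,\infty)$, and \emph{informative} if $L$ is not almost surely constant.

\subsection{Auction Model}

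The channel is divided into $M$ identical sub-bands, $1\le M<N$, and each CR wants one of them. A sub-band is worth $t_i$ to CR $i$ under $H_0$ and nothing under $H_1$. The valuations are i.i.d.\ and independent of the hypothesis and the observations. They have finite mean and a density $f$ that is continuous and positive on $(a,z)$ and zero elsewhere, where $0\le a<z\le\infty$.

The moderator announces a reserve price $\rb\ge0$, for instance to offset its collision cost. Each CR sees its type $(t_i,L_i)$ and either abstains or bids some $b_i\ge\rb$. The $M$ highest bidders win, or all bidders if there are fewer, and ties are broken uniformly at random. Winners pay their bids. As in \cite{NBV}, payments are due whether or not the channel proves to be idle. The sensing cost is sunk, so we omit it. Strategies may differ across CRs and may use independent private randomization.

\subsection{Some Definitions: Utilities, Equilibrium and Regularity}

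Fix the strategies of the other CRs, and let $W_{i,\theta}(b)$ be the probability under $H_\theta$ that CR $i$ wins with bid $b$. It is nondecreasing in $b$. The expected utility of type $(t,\ell)$ is $U_i/(1+\rho\ell)$, where
\begin{equation}\label{eq:U}
U_i(t,\ell,b)=(t-b)W_{i,0}(b)-\rho\ell\,b\,W_{i,1}(b).
\end{equation}
Abstention gives $U_i=0$. When $W_{i,0}(b)>0$, we can write
\begin{equation}\label{eq:p}
U_i(t,\ell,b)=W_{i,0}(b)\,[\,t-p_i(b,\ell)\,],\qquad
p_i(b,\ell)=b\,(1+\rho\ell R_i(b)),\qquad R_i=\frac{W_{i,1}}{W_{i,0}}.
\end{equation}
The ratio $R_i(b)$ measures the winner's curse. The ex ante utility of CR $i$ is $\pi_0\E_0[U_i(t_i,L_i,b_i)]$.

\begin{defn}[Equilibrium]
A strategy profile is an \emph{$\varepsilon$-equilibrium} if no CR can raise its ex ante utility by more than $\varepsilon$. It is an \emph{equilibrium} if this holds with $\varepsilon=0$. A pure strategy is \emph{monotone} if, outside a null set of types, it is nondecreasing in $t$ and nonincreasing in $\ell$, with abstention ranked below all bids.
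\end{defn}

Let $V_i(t,\ell)$ be the supremum of $U_i$ over all actions. Since $U_i$ is affine in $(t,\ell)$, the supremum can be restricted to a fixed countable set of actions. Hence measurable near-best replies exist, and a profile is an $\varepsilon$-equilibrium exactly when
\begin{equation}\label{eq:regret}
\pi_0\,\E_0\big[V_i(t_i,L_i)-U_i(t_i,L_i,b_i)\big]\le\varepsilon\quad\text{for all } i.
\end{equation}

\begin{defn}[Regularity]
The valuations satisfy \emph{condition (A)} if $x\mapsto F(e^x)$ is log-concave. Equivalently, the elasticity $tf(t)/F(t)$ is nonincreasing on $(a,z)$. They satisfy \emph{condition (B)} if $x\mapsto f(e^x)$ is log-concave. Equivalently, $\log t$ has a log-concave density.
\end{defn}

A log-concave density has a log-concave distribution function \cite{BB}, so (B) implies (A). We use both conditions through the following form of log-concavity, familiar from total positivity \cite{Karlin}. With $\phi=F$ under (A), and with $\phi=f$ under (B),
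\begin{equation}\label{eq:tp}
\phi(ws)\,\phi(w's')\le\phi(w's)\,\phi(ws')\qquad(0<w\le w',\ 0<s\le s').
\end{equation}
We also use Chebyshev's association inequality, which states that two nondecreasing functions of one random variable have nonnegative covariance.

\section{Existence of Equilibrium under Spectrum Availability Uncertainty}\label{sec:yes}

Equation~\eqref{eq:p} shows that a CR with positive utility wants to break a tie upward, provided that doing so does not increase the winner's curse. With one-dimensional signals, affiliation supplies such a property \cite{MW,RZ}. Here it has to be obtained together with the equilibrium. We first let the CRs buy \emph{ranks} in an auxiliary market in which the curse is replaced by a monotone envelope, in the spirit of ironing \cite{Myerson}. We then show that the envelope equals the true curse when the market clears. Finally, we refine the ranks and use their prices as bids.

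\subsection{Two Geometric Lemmas}

If each rival is independently ranked below a CR with probability $q$, that CR wins with probability
\[
\Omega(q)=\sum_{n=0}^{M-1}\binom{N-1}{n}(1-q)^n q^{N-1-n}.
\]
This is an increasing homeomorphism of $[0,1]$, and $\Omega'(q)$ is proportional to $q^{N-1-M}(1-q)^{M-1}$.

\begin{lemma}\label{lem:convex}
For every $\bar R\ge1$, the set
\[
S(\bar R)=\{(q,q')\in[0,1]^2:\ \Omega(q')\ge\bar R\,\Omega(q)\}
\]
is convex, contains the origin, and is closed under increasing $q'$ within $[0,1]$.
\end{lemma}

\begin{proof}
Only convexity needs an argument. On $(0,1)$, let
\[
\chi(q)=\frac{\Omega(q)}{\Omega'(q)}=q\int_0^1 s^{N-1-M}\Big(s+\frac{1-s}{1-q}\Big)^{M-1}ds.
\]
Products of nonnegative, nondecreasing convex functions are convex, so $\chi$ is convex. The lower boundary of $S(\bar R)$ is the graph of $\varphi(q)=\Omega^{-1}(\bar R\,\Omega(q))$ over $[0,\Omega^{-1}(1/\bar R)]$, and $\varphi(q)\ge q$. In the interior of this interval, $\varphi'=\chi(\varphi)/\chi(q)$. Therefore
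\[
\varphi''=\frac{\chi(\varphi)\,[\chi'(\varphi)-\chi'(q)]}{\chi(q)^2}\ge0. \qedhere
\]
\end{proof}

The next lemma is the only place where the regularity conditions are needed.

\begin{lemma}\label{lem:chord}
Suppose that (B) holds, or that (A) holds and the sensor is binary. Let $w(\ell)>0$ be nondecreasing. Let $y_-(\ell)\le y_+(\ell)$ be nonincreasing with values in $[0,\infty]$, let $\bar y\in[0,\infty]$ be a constant, and put $y_*=\min\{y_+,\max\{y_-,\bar y\}\}$. For $\circ\in\{-,*,+\}$, define
\[
F_\circ(\ell)=F\big(w(\ell)y_\circ(\ell)\big),\qquad
Z_\circ=\big(\E_0[F_\circ(L)],\ \E_0[LF_\circ(L)]\big).
\]
If $Z_-$ and $Z_+$ belong to $S(\bar R)$, then so does $Z_*$.
\end{lemma}

\begin{proof}
If $F_-(L)=F_+(L)$ almost surely, there is nothing to prove. Otherwise, it suffices to show that one of the ratios
\begin{equation}\label{eq:ratios}
\frac{F_*-F_-}{F_+-F_-}\qquad\text{or}\qquad\frac{F_*}{F_+}
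\end{equation}
is nondecreasing on those values of $L$ at which its denominator is positive. Indeed, suppose the first one is, and let $\lambda=\E_0[F_*-F_-]/\E_0[F_+-F_-]\in[0,1]$. Chebyshev's inequality, under the law proportional to $(F_+-F_-)\,d\Prob_0$, gives
\[
\E_0[L(F_*-F_-)]\ge\lambda\,\E_0[L(F_+-F_-)].
\]
Thus $Z_*$ lies on or vertically above $(1-\lambda)Z_-+\lambda Z_+$, and Lemma~\ref{lem:convex} applies. For the second ratio, use the same argument with $F_-$ replaced by $0$ and $Z_-$ by the origin.

Take two values $\ell<\ell'$ of $L$ at which $F_+>F_-$. If there is no such pair, the first ratio is trivially monotone. If $\bar y\le y_-(\ell)$, the first ratio is $0$ at $\ell$. If $\bar y\ge y_+(\ell')$, it is $1$ at $\ell'$. In both cases it is correctly ordered. In the remaining case, with $c=y_-(\ell)$ and $d=y_+(\ell')$, we have
\[
y_-(\ell')\le c<\bar y<d\le y_+(\ell),
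\]
so $y_*(\ell)=y_*(\ell')=\bar y$. Write $w=w(\ell)$ and $w'=w(\ell')$.

Under (B), inequality \eqref{eq:tp} gives
\begin{align*}
(F_*-F_-)(\ell)\,(F_+-F_*)(\ell')
&=ww'\int_c^{\bar y}\!\!\int_{\bar y}^{d} f(ws)f(w's')\,ds'\,ds\\
&\le ww'\int_c^{\bar y}\!\!\int_{\bar y}^{d} f(w's)f(ws')\,ds'\,ds\\
&\le (F_*-F_-)(\ell')\,(F_+-F_*)(\ell).
\end{align*}
Hence the first ratio in \eqref{eq:ratios} is correctly ordered for every pair.

Under (A) with a binary sensor, $\ell$ and $\ell'$ are the only values of $L$. Inequality \eqref{eq:tp}, in its limiting form if $d=\infty$, gives
\[
F_*(\ell)F_+(\ell')=F(w\bar y)F(w'd)\le F(w'\bar y)F(wd)\le F_*(\ell')F_+(\ell).
\]
Hence the second ratio is nondecreasing.
\end{proof}

\subsection{A Market for Ranks}

Fix an integer $K\ge2$. Each rank $k\in\{1,\dots,K\}$ has a price $\beta_k\ge\rb$, with $\beta_1=\rb$, and a perceived curse $\tilde R_k\ge1$. Rank $0$ stands for abstention. A type $(t,\ell)\in(0,\infty)^2$ evaluates the ranks by
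\begin{equation}\label{eq:uk}
u_0=0,\qquad u_k(t,\ell)=\Omega(k/K)\,\big[\,t-\beta_k(1+\rho\ell\tilde R_k)\,\big],
\end{equation}
and chooses the smallest maximizer $J(t,\ell)$. The demand for rank $k$ and its actual curse are
\[
D_k=\Prob_0(J=k),\qquad R_k=\frac{\Omega(\Prob_1(J\le k))}{\Omega(k/K)}.
\]
In this section, subscripts on $R$ refer to ranks.

\begin{lemma}\label{lem:market}
There are prices, perceived curses and an index $k_0\in\{1,\dots,K\}$ such that:
\begin{enumerate}
\item[(i)] $\tilde R_k=\max_{j\ge k}R_j$ for all $k\ge1$;
\item[(ii)] $\rb=\beta_1=\dots=\beta_{k_0}<\dots<\beta_K$, and no type chooses a rank in $\{1,\dots,k_0-1\}$;
\item[(iii)] $D_k=1/K$ for $k>k_0$, and $D_{k_0}\le1/K$.
\end{enumerate}
In particular, $\Prob_0(J\le k)=k/K$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
For each $\ell$, the functions $u_k$ are affine in $t$ with distinct slopes. The maximizer is therefore unique for all but finitely many $t$. By dominated convergence, $D_k$ and $R_k$ are continuous in the prices and perceived curses.

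Choose $B>\rb$ with $1-F(B)<1/K$. On $[\rb,B]^{K-1}\times[1,1/\Omega(1/K)]^K$, consider the map
\[
\beta_k\mapsto\min\big\{B,\max\{\rb,\ \beta_k+D_k-1/K\}\big\}\quad(k\ge2),\qquad
\tilde R_k\mapsto\max_{j\ge k}R_j.
\]
It maps this box into itself because $R_K=1$. Brouwer's theorem gives a fixed point, at which (i) holds.

A type that chooses $k\ge1$ has $t>\beta_k$. So $\beta_k=B$ would imply $D_k<1/K$, which is impossible at a fixed point. Hence, for $k\ge2$, we have $D_k=1/K$ if $\beta_k>\rb$, and $D_k\le1/K$ if $\beta_k=\rb$. Let $k_0$ be the largest index with $\beta_{k_0}=\rb$. Then (iii) follows, using $\sum_kD_k=1$ when $k_0=1$.

Now suppose that $1\le k<k'$ and $\beta_{k'}\le\beta_k$. Since $\tilde R_{k'}\le\tilde R_k$, we have $u_{k'}>u_k$ whenever $u_k>0$, so rank $k$ is never chosen. Consequently the ranks $1,\dots,k_0-1$ are never chosen, and their price is $\rb$. Ranks above $k_0$ have positive demand, so their prices are strictly increasing. This proves (ii).
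\end{proof}

\begin{lemma}\label{lem:iron}
Suppose that (B) holds, or that (A) holds and the sensor is binary. Then, in Lemma~\ref{lem:market}, $\tilde R_k=R_k$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
Only the ranks $0,k_0,\dots,K$ are ever chosen, so we discard the others. Suppose that $R_k<\tilde R_k=:\bar R$ for some $k\ge k_0$. Pick $j>k$ with $R_j=\bar R$. If $\tilde R_i>\bar R$ for some $i\in[k_0,k)$, let $i$ be the largest such index, and note that then $R_i=\tilde R_i>\bar R$.

We split the ranks into three groups. The \emph{lower} group consists of the ranks up to $i$, and is empty if $i$ does not exist. The \emph{upper} group consists of the ranks above $j$. The remaining ranks form the \emph{middle} group, in which every nonzero rank has perceived curse $\bar R$.

Put $w(\ell)=1+\rho\ell\bar R$, and describe a type by $(y,\ell)$, where $y=t/w(\ell)$. Then
\[
\frac{u_n}{w(\ell)}=\Omega(n/K)\Big[\,y-\beta_n\,\frac{1+\rho\ell\tilde R_n}{1+\rho\ell\bar R}\,\Big]\qquad(n\ge k_0),
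\]
and $u_0/w(\ell)=0$. For fixed $y$, these normalized utilities are nonincreasing in $\ell$ on the lower group, constant on the middle group, and nondecreasing on the upper group. Their slopes in $y$ increase strictly with the rank.

It follows that $J$ lies in the lower group exactly when $y\le y_-(\ell)$, and in the upper group exactly when $y>y_+(\ell)$, for some nonincreasing functions $y_-\le y_+$. We take $y_-=0$ or $y_+=\infty$ if the corresponding group is empty. The best rank within the middle group does not depend on $\ell$, and it is at most $k$ exactly when $y\le\bar y$, for some constant $\bar y$. Therefore $J\le k$ exactly when $y\le y_*(\ell)$, in the notation of Lemma~\ref{lem:chord}.

The point $Z_+=(j/K,\Prob_1(J\le j))$ lies in $S(\bar R)$, because $R_j=\bar R$. The point $Z_-$ is either the origin or $(i/K,\Prob_1(J\le i))$, and it also lies in $S(\bar R)$. By Lemma~\ref{lem:chord}, so does $Z_*=(k/K,\Prob_1(J\le k))$. This says that $R_k\ge\bar R$, a contradiction.
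\end{proof}

\subsection{From Ranks to Bids}

\begin{thrm}\label{thm:yes}
Suppose that (B) holds, or that (A) holds and the sensor is binary. Then, for every prior, every $N>M\ge1$ and every $\rb\ge0$, the auction has a symmetric, pure and monotone equilibrium. In this equilibrium ties have probability zero, and the likelihood ratio of winning is nonincreasing along the equilibrium bids.
\end{thrm}

\begin{proof}
For each $K$, take the market of Lemma~\ref{lem:market}. Define $Q_K=J/K$, $V_K=\max_ku_k$ and $\beta^K(q)=\beta_{\lceil Kq\rceil}$. By Lemma~\ref{lem:iron}, for $k\ge k_0$,
\begin{equation}\label{eq:true}
u_k=(t-\beta_k)\,\Omega(k/K)-\rho\ell\,\beta_k\,\Omega(\Prob_1(J\le k)).
\end{equation}
Both $\Omega(k/K)$ and $\beta_k\Omega(\Prob_1(J\le k))$ are nonnegative and nondecreasing in $k$. Hence $Q_K$ is nondecreasing in $t$ and nonincreasing in $\ell$.

\emph{Step 1: Limits.} For $k>k_0$, all types with $J\ge k$ have $t>\beta_k$, so $F(\beta_k)\le(k-1)/K$. The nondecreasing functions $\beta^K$ are therefore uniformly bounded on $(0,q]$ for each $q<1$. The functions $V_K$ are convex on $(0,\infty)^2$ and satisfy $0\le V_K\le t$. A pointwise bounded sequence of convex functions on an open convex set has a convergent subsequence \cite[Theorem~10.9]{Rock}. Using this fact and Helly's selection theorem, we pass to a subsequence along which:
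\begin{itemize}
\item $k_0/K\to q_0\in[0,1]$;
\item $V_K\to V$ pointwise;
\item $\beta^K\to\beta$ at all continuity points of a nondecreasing function $\beta$ on $(0,1)$.
\end{itemize}
We take $\beta$ to be left-continuous on $(q_0,1]$, allowing $\beta(1)=\infty$, and we set $\beta(q_0)=\rb$.

The number $\Omega(Q_K(t,\ell))$ is a subgradient of $V_K(\cdot,\ell)$ at $t$. It therefore converges to $\partial_tV(t,\ell)$ wherever this derivative exists. For each $\ell$, this excludes only countably many $t$. Thus $Q_K$ converges almost surely to $Q=\liminf Q_K$, which inherits the monotonicity of $Q_K$ and satisfies $\Omega(Q)=\partial_tV$ almost surely.

By Lemma~\ref{lem:market}, the law of $Q$ under $\Prob_0$ has mass $q_0$ at zero and density one on $(q_0,1)$. Hence $G(q)=\Prob_1(Q\le q)$ is continuous on $[q_0,1]$. If $k\ge k_0$ and $k/K\to q$, then $\mathbf 1\{J\le k\}\to\mathbf 1\{Q\le q\}$ almost surely, so $\Prob_1(J\le k)\to G(q)$. By Lemma~\ref{lem:iron}, the function $R(q)=\Omega(G(q))/\Omega(q)$ is nonincreasing on $(q_0,1]$.

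\emph{Step 2: Optimality of ranks.} For $q\in[q_0,1]$, let
\[
u(t,\ell,q)=t\,\Omega(q)-\beta(q)\big[\Omega(q)+\rho\ell\,\Omega(G(q))\big].
\]
Taking limits in \eqref{eq:true} gives $V\ge u(\cdot,\cdot,q)$ at continuity points $q\in(q_0,1)$ of $\beta$. Left-continuity extends this to $(q_0,1]$, and the choice $k=k_0$ gives it at $q=q_0$.

On $\{Q>0\}$, the rank $Q$ is almost surely a continuity point of $\beta$ in $(q_0,1)$. There $\beta^K(Q_K)\to\beta(Q)$, and so $V(t,L)=u(t,L,Q)$. Moreover $V>0$ almost surely on this event, because $V\ge0$ everywhere and $\partial_tV=\Omega(Q)>0$. On $\{Q=0\}$ we have $V=0$, because $V_K\le t\,\Omega(Q_K)$.

\emph{Step 3: No ties.} Suppose that $\beta(q)=\beta(q')$ with $q_0<q<q'<1$. For almost every type with $Q\in(q,q')$, monotonicity of $R$ gives
\[
u(t,L,q')=\Omega(q')\big[t-\beta(Q)(1+\rho LR(q'))\big]\ge\frac{\Omega(q')}{\Omega(Q)}\,V(t,L)>V(t,L).
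\]
This contradicts Step 2. So $\beta$ is strictly increasing on $(q_0,1)$.

\emph{Step 4: Equilibrium.} Let every CR abstain when $Q=0$ and bid $\beta(Q)$ otherwise. Outside a null set this is a pure monotone strategy, and its bid distribution has no atoms. For a bid $b\ge\rb$, let $q=\max\{q'\in[q_0,1]:\beta(q')\le b\}$. Up to null sets, a rival abstains or bids below $b$ exactly when its rank is at most $q$. The bid therefore wins with probability $\Omega(q)$ under $H_0$ and $\Omega(G(q))$ under $H_1$. Since $b\ge\beta(q)$, we obtain
\[
U_i(t,\ell,b)\le u(t,\ell,q)\le V(t,\ell).
\]
Abstention gives $0\le V$. By Steps 2 and 3, the prescribed action attains $V$ almost surely. The profile is thus an equilibrium, and the likelihood ratio of winning with bid $\beta(q)$ is $R(q)$.
\end{proof}

\section{Non-Existence of Equilibrium in Large Networks}\label{sec:no}

In this section, $M=1$ and the sensor is bounded and informative. We write $\kappa=\Lmax/\Lmin$ and note that $\Lmin<1<\Lmax$. Likelihood ratios $\ell$ always range over $[\Lmin,\Lmax]$. For $\xi>a$, define
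\begin{equation}\label{eq:r}
r(\xi)=\frac{\Prob_1(t/L\le\xi)}{\Prob_0(t/L\le\xi)}=\frac{\E_0[LF(\xi L)]}{\E_0[F(\xi L)]}.
\end{equation}
This function is continuous, and $r\ge1$ by Chebyshev's inequality.

The idea is as follows. In a large network, winning with a moderate bid is strong evidence that the PU is active. Types are then sorted by the index $\xi=t/L$, and the break-even bid at index $\xi$ is of order $r(\xi)^{-N}$. Where $r$ increases, stronger types would have to bid less. The proof must make this precise without assuming symmetry, exact optimality or the absence of ties.

We first remove abstention. In the \emph{compulsory} auction, every CR must submit a bid in $[0,\infty)$.

\begin{lemma}\label{lem:comp}
If $\varepsilon>0$ and the auction with reserve $\rb\le\varepsilon$ has an $\varepsilon$-equilibrium, then the compulsory auction has a $3\varepsilon$-equilibrium.
\end{lemma}

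\begin{proof}
Raise every bid by $\varepsilon$ and replace abstention by the bid $0$. Each CR loses at most $\varepsilon$. A deviation to $b\ge\rb+\varepsilon$ now earns no more than $b-\varepsilon$ earned before. A lower deviation wins only when all rivals previously abstained, so it earns at most $\rb$ more than the bid $\rb$ earned before. The gain from deviating is therefore at most $2\varepsilon+\rb$.
\end{proof}

Fix any profile of the compulsory auction, and let $G_{j,\theta}(b)=\Prob_\theta(b_j\le b)$. When all $G_{j,0}(b)$ are positive, put
\[
r_j(b)=\frac{G_{j,1}(b)}{G_{j,0}(b)},\qquad
\Lambda(b)=\prod_{j=1}^N r_j(b),\qquad
h_j(b)=\prod_{i\ne j}G_{i,0}(b).
\]
The law of $(t_j,L_j,b_j)$ under $\Prob_1$ has density $L_j$ with respect to its law under $\Prob_0$. In particular, $r_j(b)\in[\Lmin,\Lmax]$.

\begin{lemma}\label{lem:ties}
Suppose that $G_{i,0}(b)>0$ for all $i$. Then, for all $j$ and $\ell$:
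\begin{enumerate}
\item[(i)] $W_{j,0}(b)\ge h_j(b)/N$, and $W_{j,0}(b')\ge h_j(b)$ for $b'>b$;
\item[(ii)] $\kappa^{-2}\Lambda(b)\le\ell R_j(b)\le\kappa^2\Lambda(b)$, and $R_j(b')\to\Lambda(b)/r_j(b)$ as $b'\downarrow b$;
\item[(iii)] for every real $n\ge1$,
\[
\sum_{i=1}^N\Prob_0\big(b_i\le b,\ W_{i,0}(b_i)>h_i(b)/n\big)\le n+1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate, and the limit in (ii) follows from the right-continuity of $G_{i,\theta}$. Let $\alpha_{i,\theta}=\Prob_\theta(b_i=b\mid b_i\le b)$. Since $1/(1+T)=\int_0^1(1-v)^Tdv$, uniform tie-breaking gives
\[
W_{j,\theta}(b)=\omega_\theta\prod_{i\ne j}G_{i,\theta}(b),\qquad
\omega_\theta=\int_0^1\prod_{i\ne j}(1-v\alpha_{i,\theta})\,dv.
\]
We have $\alpha_{i,1}\le\kappa\alpha_{i,0}$, and so
\[
\omega_1\ge\int_0^{1/\kappa}\prod_{i\ne j}(1-v\kappa\alpha_{i,0})\,dv=\omega_0/\kappa.
\]
In the same way, $\omega_0\ge\omega_1/\kappa$. The identity $\ell R_j(b)=\Lambda(b)\,(\ell/r_j(b))\,(\omega_1/\omega_0)$ now proves (ii).

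For (iii), let $\nu$ be the sum of the $N$ bid distributions under $\Prob_0$. Fix $j$ and $b'\le b$, and condition on all rivals of $j$ bidding at most $b$. The number $T$ of rivals that bid in $[b',b]$ is then a sum of independent Bernoulli variables with mean $\mu\ge\nu([b',b])-1$. The bid $b'$ wins with conditional probability at most
\[
\E\Big[\frac1{1+T}\Big]\le\int_0^1e^{-v\mu}\,dv.
\]
Thus $W_{j,0}(b')\le h_j(b)/n$ whenever $\nu([b',b])\ge n+1$. The remaining bids $b'\le b$, if there are any, form an interval that ends at $b$ and has $\nu$-measure at most $n+1$.
\end{proof}

\begin{thrm}\label{thm:no}
Let $M=1$, let the sensor be bounded and informative, and write $I(x)=[x/\kappa,\kappa^3x]$. Suppose that there are $x_1<x_2$ with $x_1>\kappa a$, $\kappa^7x_2<z$ and
\begin{equation}\label{eq:crit}
\max_{\xi\in I(x_1)}r(\xi)<\min_{\xi\in I(x_2)}r(\xi).
\end{equation}
Then, for every prior and all sufficiently large $N$, there is an $\varepsilon_N>0$ such that the auction has no $\varepsilon_N$-equilibrium for any reserve $\rb\le\varepsilon_N$.
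\end{thrm}

\begin{proof}
Choose $x_3$ with $\kappa^4x_2<x_3<z/\kappa^3$, and put $g=F(x_1)/2$. For each $N$, choose $\delta\in(0,1/(2N)]$ so small that $\eta=4N\delta/g^N$ satisfies
\[
\eta\le1/N,\qquad \sup_t\,[F(t+\eta)-F(t)]\le1/N.
\]
Let $\varepsilon_N=\pi_0\delta^2/3$. If the theorem fails, Lemma~\ref{lem:comp} gives a $\pi_0\delta^2$-equilibrium of the compulsory auction for infinitely many $N$. All limits below are taken along these $N$. Constants do not depend on $N$, and $o(1)$ terms are uniform in $j$ and $\ell$.

Call a triple $(t,\ell,b)$ with $t>0$ \emph{good} for CR $j$ if $U_j(t,\ell,b)\ge V_j(t,\ell)-\delta$. The bid $0$ gives nonnegative utility, so a good triple has $U_j\ge-\delta$. By \eqref{eq:regret} and Markov's inequality, the realized triple of each CR is good with $\Prob_0$-probability at least $1-\delta$.

\emph{Step 1: Three reference bids.} For $s=1,2,3$, consider the set of bids that occur in a good triple with $t\le x_s$, for any CR. Let $\hat b_s$ be the largest bid in this set if there is one, and otherwise a bid in the set sufficiently close to its supremum. In either case we can ensure that
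\begin{equation}\label{eq:cut}
\Prob_0(t_j\le x_s,\ b_j>\hat b_s)\le1/N\quad\text{for all } j.
\end{equation}
The three sets are nested, so we can also take $\hat b_1\le\hat b_2\le\hat b_3$. For large $N$, \eqref{eq:cut} gives
\[
G_{j,0}(b)\ge g\quad\text{and}\quad h_j(b)\ge g^N\qquad\text{for all } j \text{ and all } b\ge\hat b_1.
\]
Some CR $i$ has a good triple $(t,\ell,\hat b_s)$ with $t\le x_s$. By \eqref{eq:p} and Lemma~\ref{lem:ties}(i), $p_i(\hat b_s,\ell)\le x_s+\eta$. Lemma~\ref{lem:ties}(ii) then gives
\begin{equation}\label{eq:Pi}
\Pi_s:=\hat b_s\big(1+\rho\Lambda(\hat b_s)\big)\le\kappa^2(x_s+\eta).
\end{equation}

\emph{Step 2: A lower bound on the curse.} We claim that there is a constant $c>0$ such that
\begin{equation}\label{eq:c}
\rho R_j(b)\ge c\quad\text{for all } j \text{ and all } b\ge\hat b_1.
\end{equation}
Fix such a bid $b$. Let $\mathcal E_j$ be the set of good triples $(t,\ell,b')$ of CR $j$ with $b'\le b$ and $W_{j,0}(b')\le h_j(b)/2$. Let $d_j$ be the $\Prob_0$-probability that $b_j\le b$ but the realized triple is not in $\mathcal E_j$. Lemma~\ref{lem:ties}(iii) gives $\sum_jd_j\le3+N\delta\le4$.

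Take $(t,\ell,b')\in\mathcal E_j$ and a good triple $(t'',\ell'',b'')$ of the same CR with $b''>b$ and $\ell''\ge\ell$. Adding the inequalities that compare each of these two bids with the other gives
\[
(t''-t)\big[W_{j,0}(b'')-W_{j,0}(b')\big]\ge\rho(\ell''-\ell)\big[b''W_{j,1}(b'')-b'W_{j,1}(b')\big]-2\delta\ge-2\delta.
\]
The first bracket is at least $g^N/2$, so $t''\ge t-\eta$. Define the nondecreasing function
\[
\sigma_j(\ell'')=\sup\{t:(t,\ell,b')\in\mathcal E_j,\ \ell\le\ell''\},\qquad\sup\emptyset=0.
\]
We have shown that a good triple with $t''<\sigma_j(\ell'')-\eta$ has a bid of at most $b$. Also, every triple in $\mathcal E_j$ has $t\le\sigma_j(\ell)$. With Chebyshev's inequality in the middle step, we obtain
\[
G_{j,1}(b)+\frac{1+\kappa}{N}\ \ge\ \E_0[LF(\sigma_j(L))]\ \ge\ \E_0[F(\sigma_j(L))]\ \ge\ G_{j,0}(b)-d_j.
\]
Hence $\sum_j(1-r_j(b))^+\le(5+\kappa)/g$. Since $r_j\ge1/\kappa$, we have $\log r_j\ge-\kappa(1-r_j)^+$, and so $\Lambda(b)\ge e^{-\kappa(5+\kappa)/g}$. Lemma~\ref{lem:ties}(ii) with $\ell=1$ proves \eqref{eq:c}.

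\emph{Step 3: Most CRs follow thresholds.} Let
\[
\tau_j^s(\ell)=\inf_{b>\hat b_s}p_j(b,\ell)
\]
be the lowest effective price above $\hat b_s$. By \eqref{eq:p} and \eqref{eq:c},
\begin{equation}\label{eq:shape}
\frac{\tau_j^s(\ell)}{1+c\ell}\ \text{is nondecreasing}\qquad\text{and}\qquad\frac{\tau_j^s(\ell)}{\ell}\ \text{is nonincreasing}.
\end{equation}
Letting $b\downarrow\hat b_s$ in Lemma~\ref{lem:ties}(ii) shows that $\tau_j^s\le\kappa\Pi_s$.

A good triple with $b>\hat b_s$ has $t\ge p_j(b,\ell)-\eta\ge\tau_j^s(\ell)-\eta$. Conversely, consider a good triple with $b\le\hat b_s$ and $W_{j,0}(b)\le h_j(\hat b_s)/\sqrt N$. For every $b'>\hat b_s$,
\[
W_{j,0}(b')\,[\,t-p_j(b',\ell)\,]\le t\,h_j(\hat b_s)/\sqrt N+\delta.
\]
Dividing by $W_{j,0}(b')\ge h_j(\hat b_s)$ gives $(1-N^{-1/2})\,t\le\tau_j^s(\ell)+\eta$.

Call CR $j$ \emph{typical} if its term in Lemma~\ref{lem:ties}(iii), with $n=\sqrt N$, is at most $N^{-1/4}$ at each of the three reference bids. All but $O(N^{3/4})$ CRs are typical. Since $F$ is uniformly continuous and $\tau_j^s$ is uniformly bounded, for a typical CR the events $\{b_j\le\hat b_s\}$ and $\{t_j\le\tau_j^s(L_j)\}$ differ by a set of probability $o(1)$ under both hypotheses. Therefore
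\begin{equation}\label{eq:G}
G_{j,\theta}(\hat b_s)=\E_0\big[L^\theta F(\tau_j^s(L))\big]+o(1),\qquad\theta=0,1.
\end{equation}
By \eqref{eq:cut} and \eqref{eq:G}, $F(\tau_j^s(\Lmax))\ge F(x_s)-o(1)$. Since $x_s\in(a,z)$, it follows that $\tau_j^s(\Lmax)\ge x_s-o(1)$. Combining this with \eqref{eq:Pi} and \eqref{eq:shape}, we have for all typical $j$
\begin{equation}\label{eq:range}
x_s/\kappa-o(1)\ \le\ \tau_j^s(\ell)\ \le\ \kappa\Pi_s\ \le\ \kappa^3x_s+o(1).
\end{equation}
In particular, each $\Pi_s$ is bounded away from zero and infinity.

\emph{Step 4: The reference bids vanish.} By \eqref{eq:range}, for typical $j$ and large $N$ the values of $\tau_j^3$ lie in a fixed compact subinterval of $(a,z)$. On this interval $f$ is bounded away from zero. By \eqref{eq:shape}, there is then a constant $c'>0$ such that $F(\tau_j^3(\ell))-c'\ell$ is nondecreasing. Chebyshev's inequality and \eqref{eq:G} give
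\[
G_{j,1}(\hat b_3)-G_{j,0}(\hat b_3)\ge c'\,\mathrm{Var}_0(L)-o(1).
\]
So $r_j(\hat b_3)$ exceeds a constant larger than one for all typical CRs. For the other $o(N)$ CRs it is at least $1/\kappa$. Hence $\Lambda(\hat b_3)\to\infty$, and \eqref{eq:Pi} gives $\hat b_3\to0$.

\emph{Step 5: Contradiction.} Let $s\in\{1,2\}$ and let $j$ be typical. Since $\kappa^3x_s<x_3/\kappa$, \eqref{eq:range} shows that $\tau_j^s<\tau_j^3$ for large $N$. The infimum that defines $\tau_j^s$ can therefore be restricted to $(\hat b_s,\hat b_3]$. Let $\xi_j^s$ be the infimum of $\rho\,b\,R_j(b)$ over this interval. Then
\[
|\tau_j^s(\ell)-\xi_j^s\,\ell|\le\hat b_3=o(1).
\]
Taking $\ell=1$ in \eqref{eq:range} shows that $\xi_j^s$ is within $o(1)$ of $I(x_s)$. By \eqref{eq:r} and \eqref{eq:G}, $r_j(\hat b_s)=r(\xi_j^s)+o(1)$.

Write $1\le r_-<r_+$ for the two sides of \eqref{eq:crit}. The atypical CRs change $\log\Lambda$ by $o(N)$, so
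\[
\Lambda(\hat b_1)\le(r_-+o(1))^N,\qquad\Lambda(\hat b_2)\ge(r_+-o(1))^N.
\]
Since $\Pi_1>0$, we have $\hat b_1>0$, and
\[
\frac{\hat b_2}{\hat b_1}=\frac{\Pi_2}{\Pi_1}\cdot\frac{1+\rho\Lambda(\hat b_1)}{1+\rho\Lambda(\hat b_2)}\longrightarrow0.
\]
This contradicts $\hat b_1\le\hat b_2$.
\end{proof}

Theorem~\ref{thm:no} is qualitative. Its $\varepsilon_N$ is at most exponentially small in $N$, and so are the bids at which the contradiction arises. It makes no claim about a fixed tolerance or a fixed positive reserve as $N$ grows.

\section{Characterization and Throughput-Based Valuations}\label{sec:char}

\subsection{The Exact Condition for Binary Sensors}

\begin{thrm}\label{thm:iff}
For any valuation distribution as in Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(i)] $F(e^x)$ is log-concave.
\item[(ii)] For every binary sensor, every prior, every $N>M\ge1$ and every $\rb\ge0$, the auction has a symmetric, pure and monotone equilibrium.
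\item[(iii)] For every binary sensor, there are a prior and infinitely many $N$ for which the auction with $M=1$ and $\rb=0$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{enumerate}
\end{thrm}

\begin{proof}
Theorem~\ref{thm:yes} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Then the elasticity $\mathsf e(t)=tf(t)/F(t)$ satisfies $\mathsf e(x_1)<\mathsf e(x_2)$ for some $x_1<x_2$ in $(a,z)$. Take $P_f=1/2$ and $P_d=(1+\zeta)/2$ with $\zeta\in(0,1)$. Under $\Prob_0$, the likelihood ratio equals $1\pm\zeta$ with equal probabilities. As $\zeta\to0$,
\[
r(\xi)-1=\zeta\,\frac{F(\xi+\zeta\xi)-F(\xi-\zeta\xi)}{F(\xi+\zeta\xi)+F(\xi-\zeta\xi)}=\zeta^2\big(\mathsf e(\xi)+o(1)\big),
\]
uniformly on compact subsets of $(a,z)$. Also $\kappa=(1+\zeta)/(1-\zeta)\to1$, so $I(x_s)$ shrinks to $x_s$. Since $\mathsf e$ is continuous, the hypotheses of Theorem~\ref{thm:no} hold for small $\zeta$. Thus (iii) fails.
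\end{proof}

The proof uses a weak sensor. For many common distributions, the failure occurs for accurate sensors as well.

\begin{thrm}\label{thm:slope}
Suppose that $a=0$ and that $f(t)=f_0+f_1t+o(t)$ as $t\downarrow0$, with $f_0,f_1>0$. Then, for $M=1$, the conclusion of Theorem~\ref{thm:no} holds for every bounded informative sensor.
\end{thrm}

\begin{proof}
Let $m_n=\E_0L^n$. Substituting $F(t)=f_0t+f_1t^2/2+o(t^2)$ into \eqref{eq:r} gives
\[
r(\xi)=m_2+\frac{f_1}{2f_0}\,(m_3-m_2^2)\,\xi+o(\xi).
\]
Here $m_3-m_2^2=\mathrm{Var}_1(L)>0$. Take $x_1=x_2/(2\kappa^4)$. Then $I(x_1)$ ends at $x_2/(2\kappa)$, while $I(x_2)$ begins at $x_2/\kappa$. The hypotheses of Theorem~\ref{thm:no} therefore hold for small $x_2$.
\end{proof}

\subsection{Rayleigh Fading}

In \cite{NBV}, valuations are modeled as proportional to the throughput $\log(1+\mathrm{SNR})$ of the CR's own link. The constant of proportionality only changes the monetary unit, so we set it to one.

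\begin{cor}\label{cor:ray}
Let $t=\log(1+\mathrm{SNR})$, where the SNR is exponentially distributed with mean $\gamma$.
\begin{enumerate}
\item[(i)] If $\gamma\le1$, there is a symmetric, pure and monotone equilibrium for every sensor of Section~\ref{sec:model}, every prior, every $N>M\ge1$ and every $\rb\ge0$.
\item[(ii)] If $\gamma>1$, then for every bounded informative sensor, every prior and all sufficiently large $N$, the auction with $M=1$ and $\rb=0$ has no $\varepsilon_N$-equilibrium for some $\varepsilon_N>0$.
\end{enumerate}
\end{cor}

\begin{proof}
The density is $f(t)=\gamma^{-1}\exp\big(t-(e^t-1)/\gamma\big)$ on $(0,\infty)$. Thus $tf'(t)/f(t)=t(1-e^t/\gamma)$, whose derivative is $1-(1+t)e^t/\gamma$. For $\gamma\le1$ this derivative is negative, so (B) holds and Theorem~\ref{thm:yes} applies. For $\gamma>1$ we have $f_0=1/\gamma$ and $f_1=(\gamma-1)/\gamma^2>0$, so Theorem~\ref{thm:slope} applies.
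\end{proof}

This density is log-concave in $t$ for every $\gamma$, so it has increasing virtual valuations \cite{BB}. The regularity condition used in optimal auction design \cite{Myerson,NBV} is therefore not enough for an equilibrium of the first-price auction.

\subsection{Further Examples}

Condition (B) holds for uniform, exponential, gamma, Weibull and lognormal valuations, and for Pareto valuations with finite mean. Theorem~\ref{thm:yes} thus covers the simulation setting of \cite{NBV}, in which valuations are uniform on $[0,1]$. That example lies on the boundary of the existence region. For every $\lambda>0$, however small, the density proportional to $1+\lambda t$ on $[0,1]$ falls under Theorem~\ref{thm:slope}. The same is true of any normal distribution with positive mean that is conditioned on $[0,z]$.

\section{Conclusion and Future Directions}

We have determined which i.i.d.\ valuation distributions guarantee that CRs with identical binary sensors can combine their two kinds of information into one equilibrium bid. If $F(e^x)$ is log-concave, the winner's curse falls as the bid rises in the equilibrium that we construct, and this excludes ties. Otherwise, there is a binary sensor for which large single-band auctions without a reserve have no equilibrium. For such valuations, this gives a further reason to consider mechanisms that collect sensing reports separately, as proposed in \cite{NBV}.

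Several questions remain open. For existence across all soft sensors, we have shown that (B) is sufficient and (A) is necessary, but we have not settled the distributions in between. We have not addressed uniqueness, heterogeneous sensors or second-price formats. Finally, our moderator commits to a reserve price and draws no inference from the losing bids. A moderator that fuses the bids before releasing the channel changes the information conveyed by winning, and that auction needs its own analysis.

\end{document}
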